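# Differentially Private Recommender Systems for Every Crowd: Learning Bounded-Ratio Populations without a Low-Rank Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a differentially private release can serve a group of like-minded users when the rest of the population has no low-dimensional structure. Each user draws $m$ ratings independently from a personal distribution, her *taste*, over $d$ item–rating pairs. We assume that any two tastes agree pointwise up to a fixed constant factor. The population is otherwise arbitrary.

We give a per-user $\epsilon$-differentially private algorithm that publishes a distribution over whole rating histories, using $\tilde O(d)\cdot\mathrm{poly}(K,m,1/\alpha)/\epsilon$ users and time. Call a taste *common* if a $1/K$ fraction of the population lies within squared Hellinger distance $(\log K)/m$ of it. On every group of common tastes with mass $w\ge 1/K$, the total log loss of the release is within $\log(1/w)+\alpha$ of that of the Bayes predictor built for that group alone. If nearly all tastes are common, the release is close to the true law of histories in total variation, and so yields nearly Bayes-optimal recommendations.

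When items are sampled independently of the user, the result applies to every rating matrix on a fixed scale. The polynomials have large degree, so the contribution is theoretical.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Security, Theory

**Keywords:** differential privacy, recommender systems, mixture models, reverse hypercontractivity

## 1. MOTIVATION

McSherry and Mironov [18] built a private recommender in two phases. A server publishes a noisy item–item covariance matrix, cleaned by low-rank approximation. Each user then combines it with her own ratings. They suggested that, to a first approximation, the covariance holds what many advanced prediction methods need. They also set user–user methods aside as harder to make private, and they closed by asking about methods that do not split into two phases.

One question lies behind all three remarks: can a private release be as useful to a person as the raw data of the people who resemble her?

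Consider a group with nearly identical preferences that makes up a $1/K$ fraction of the population. An ideal recommender predicts well for a member after about $\log K$ ratings, whatever everyone else likes. Low-rank guarantees do not say this. They need more ratings per user than the rank, and the rank depends on the whole population.

We show that the ideal behavior is attainable privately and in polynomial time. The item counts and the item–item covariance are the only statistics whose cost in users grows with the catalog.

### 1.1 Contributions

The main result is Theorem 1. It assumes that ratings are independent given the taste, and that tastes have pointwise ratios at most a constant $B$. It assumes no rank, eigenvalue gap, separation or number of types. Section 5 draws three conclusions.

- **A user–user guarantee for every rating matrix.** Suppose items are drawn from one popularity distribution and the rating scale is fixed. If a $1/K$ fraction of the population disagrees with a user on at most a $(\log K)/m$ fraction of items, then her ratings are predicted with error $O(\log(Km)/m)$.
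- **Nearly Bayes-optimal recommendation.** For a $B$-bounded population, the law of histories is learned in total variation once $\log K$ is large compared with the mutual information between a taste and its history. No method, private or not, then predicts appreciably better for a new user.
- **The dependence on the catalog is optimal** up to logarithms, and polynomial dependence on $K$ is necessary.

The main new step is a way to screen users. We repeatedly measure and clean the covariance between two blocks of one user's ratings. For an arbitrary population this matrix need not be close to low rank. We discard a user if blurred copies of two *other* blocks of her history ever look too much alike. This forces the trace to be small, keeps the matrix positive semidefinite, and retains the users we are trying to serve.

### 1.2 Related Work

Jain, Thakkar and Thakurta [12] proved utility bounds for per-user private matrix completion under a nuclear norm bound, with about $d^{5/4}$ users and $\sqrt d$ ratings each. Chien et al. [4] reached a nearly linear number of users for incoherent low-rank matrices under uniform sampling. They need a number of ratings per user polynomial in the rank, so $K$ generic types require $\mathrm{poly}(K)$ ratings each where we require $O(\log K)$. Their bounds remain better for linear models with many continuous factors, since our $K$ is exponential in the latent dimension. The two-phase design is now called the billboard model [11].

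Without privacy, mixture models for collaborative filtering were analyzed by Kleinberg and Sandler [13]. Li, Rabani, Schulman and Swamy [15] recover a population supported on a $k$-dimensional subspace, using pair statistics and exponentially many (in $k$) long histories. Alon et al. [1] give guarantees for groups of similar users among arbitrary others, when the system chooses what each user tries. Boedihardjo, Strohmer and Vershynin [2] use the covariance of fully observed records to preserve low-order marginals privately.

The closest technique is the iterated projection of Liu and Li [16] and Diakonikolas and Kane [5], which we borrow. See [7] for recent progress on density estimation for finite Gaussian mixtures. Iterated projection relies on a bound on the number of components, which bounds the rank of every moment matrix. Our screening step replaces that bound.

Serving a minority among arbitrary others is the goal of list-decodable learning [3]. With adversarial outliers, its Gaussian version has superpolynomial statistical query lower bounds at the optimal accuracy [6]. Our other users have arbitrary tastes within the ratio bound, but they do sample from those tastes.

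We also adapt the noisy power method [9], greedy density fitting [14], and an information bound from [10]. Reverse hypercontractivity [19] was used to enlarge events in information theory by Liu, van Handel and Verdú [17].

## 2. RECOMMENDATION MODEL

A *token* is an (item, rating) pair, and $[d]$ is the set of tokens. A *population* $\pi$ is a probability measure over distributions on $[d]$. The elements of its support are *tastes*. Each user independently draws $\mu\sim\pi$ and then a *history* $y\sim\mu^m$ of $m\ge2$ independent tokens. For a measurable set $C$ of tastes, write
$$P_s=\int\mu^s\,d\pi,\qquad P_s^C=\int_C\mu^s\,d\pi,\qquad Q_C=P_m^C/\pi(C).$$
Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. Logarithms are natural.

DEFINITION 1. *A population is $B$-bounded if $\mu(i)\le B\mu'(i)$ for all tastes $\mu,\mu'$ and all tokens $i$.*

Item popularity may be arbitrarily skewed. Section 5.1 shows how to enforce boundedness when items are chosen independently of the user.

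DEFINITION 2. *The ball of a taste $\mu$ is the set of tastes $\mu'$ with $m\,h^2(\mu,\mu')\le\log K$. A taste is $K$-common if its ball has mass at least $1/K$.*

### 2.1 A Non-Private Benchmark

The best possible recommender for a new user knows $P_m$ and conditions on her ratings so far. Other users' raw data add nothing, as they are independent of her.

Since $P_m\ge\pi(C)Q_C$, this recommender serves every group at once:
$$\sum_y\frac{Q_C(y)^2}{P_m(y)}\le\frac1{\pi(C)}.\tag{1}$$
By Jensen's inequality, $\mathrm{KL}(Q_C\|P_m)\le\log(1/\pi(C))$. This divergence is the total excess log loss, over $m$ sequential predictions, against the Bayes predictor designed for $C$. Our goal is a private release that nearly satisfies (1).

## 3. DIFFERENTIAL PRIVACY

Two data sets are adjacent if they differ in one user's entire history.

DEFINITION 3. *A randomized algorithm is $\epsilon$-differentially private if passing to an adjacent data set multiplies the probability of any set of outputs by at most $e^\epsilon$.*

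### 3.1 Noise and Sensitivity

If one user can change a vector by at most $\Delta$ in $\ell_1$ norm, adding Laplace noise of scale $\Delta/\epsilon$ to each coordinate is $\epsilon$-differentially private [8].

Our algorithm touches the data only through such releases, and each release uses a fresh batch of users. The whole algorithm is therefore $\epsilon$-differentially private. We clip contributions and stop loops at the bounds proved below, so privacy holds on every input.

### 3.2 Averages and Covariances

A *measurement* estimates $\mathbf E_{y\sim P_m}F(y)$ to within $\xi$, for a possibly randomized function $F$ with values in $[-1,1]$. By Hoeffding's inequality, a noisy average over $O(\log(1/\delta)/(\xi^2\epsilon))$ users fails with probability at most $\delta$. We measure matrices entry by entry and symmetrize the result.

## 4. ALGORITHM AND ANALYSIS

THEOREM 1. *For every $B\ge1$ there is a constant $c_B$ with the following property. Given $K\ge3$, $m\ge2$ and $\alpha,\epsilon\in(0,1]$, an $\epsilon$-differentially private algorithm publishes a distribution $\Lambda$ on $[d]^m$. It uses*

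- *$\tilde O(d)(Km/\alpha)^{c_B}/\epsilon$ users who contribute at most two tokens each, and*
- *$(Km/\alpha)^{c_B}/\epsilon$ users who contribute full histories.*

*For every $B$-bounded population, with probability at least $9/10$ both of the following hold.*

*(a) Every measurable set $C$ of $K$-common tastes with $\pi(C)\ge1/K$ satisfies*
$$\sum_y\frac{Q_C(y)^2}{\Lambda(y)}\le\frac{1+\alpha}{\pi(C)},\qquad\text{and hence}\qquad \mathrm{KL}(Q_C\|\Lambda)\le\log\frac1{\pi(C)}+\alpha .$$

*(b) Every $K$-common taste $\mu$ satisfies $\mathrm{KL}(\mu^m\|\Lambda)\le c_B\log(Km/\alpha)$.*

*The algorithm takes $\tilde O(d)(Km/\alpha)^{c_B}/\epsilon$ expected time in real arithmetic. Sampling from $\Lambda$, conditioned on any prefix, takes no longer.*

The algorithm has three parts.

**Catalog.** We estimate token popularities and the leading part of the token covariance (Sections 4.2 and 4.3).

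**Features.** Given a reference distribution $\nu$, we find a short list of functions whose span nearly contains the density of every subpopulation near $\nu$ (Sections 4.4 and 4.5).

**Fitting.** From the features of several references we fit a model of histories of length $s$. Its predictions supply references for length $2s$ (Sections 4.6 and 4.7).

### 4.1 Notation

We write poly for a quantity at most $(Km/\alpha)^{O_B(1)}$. It never depends on $d$. "With high probability" means that the failure probability can be made $1/\mathrm{poly}$ for any desired polynomial. We use poly many such events and assume that all of them occur.

We write $\nu(f)=\sum_i\nu(i)f(i)$. We use the standard inequality $h^2\le\mathrm{KL}$. If $\mu\le c\nu$, factoring $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$ gives
$$\mathrm{KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)\le4c\,h^2(\mu,\nu).\tag{2}$$

### 4.2 Item Effects

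Release a noisy normalized histogram $\hat p$ of the first tokens of $\tilde O(d)\mathrm{poly}/\epsilon$ users. Set $\omega=\max(\hat p,0)+1/(md)$. By Bernstein's inequality and the Laplace tail bound, with high probability
$$\tfrac12\Big(P_1+\frac1{md}\Big)\le\omega\le2\Big(P_1+\frac1{md}\Big).$$
So $\omega$ has total mass at most 4. Every taste satisfies $P_1/B\le\mu\le BP_1$, and therefore
$$\mu\le2B\omega,\qquad \frac{\omega}{2B}\le\mu+\frac1{md}.\tag{3}$$

A *reference* is a probability distribution $\nu$ on $[d]$ with $\nu\ge\omega/(6B)$. For any reference, every taste satisfies $\mu\le B'\nu$, where $B'=12B^2$.

### 4.3 Covariance Matrix

In this subsection, norms and inner products are those of $L^2(\omega)$. The rescaled covariance is the operator
$$(Tg)(i)=\frac1{\omega(i)}\sum_jP_2(i,j)g(j).$$
It is positive semidefinite, because $\langle g,Tg\rangle=\int\mu(g)^2d\pi$. By (3), $\operatorname{tr}T\le2B$ and $\|Tg\|_\infty\le(2B)^{3/2}\|g\|$.

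THEOREM 2. *Let $\gamma_0=1/\mathrm{poly}$. Using $\tilde O(d)\mathrm{poly}/\epsilon$ users and time, we can privately find a subspace $U$ of dimension $O_B(\gamma_0^{-4})$ such that, with high probability,*
$$\int\mu(\phi)^2d\pi\le\gamma_0\|\phi\|^2\qquad\text{for all }\phi\perp U.$$

PROOF. For a public $g$ with $\|g\|_\infty\le H$, a batch of $n$ users yields the private release
$$z(i)=\frac{\sum_{\text{users}}\mathbf 1[y_1=i]\,g(y_2)+\mathrm{Laplace}(2H/\epsilon)}{n\,\omega(i)}.$$
The error $e=z-Tg$ has mean zero. For a fixed $\phi$ with $\|\phi\|\le1$, the variance of $\langle e,\phi\rangle$ is at most $2H^2/n+16H^2md/(n\epsilon)^2$.

Put $a_0=1/(6\sqrt{md})$. If $H$ is poly, then $n=\tilde O(d)\mathrm{poly}/\epsilon$ ensures
$$\|e\|_\infty\le\gamma_0/16,\qquad|\langle e,\phi\rangle|\le\gamma_0a_0/2,\tag{4}$$
except with probability $1/(\mathrm{poly}\cdot\log 2d)$. The first bound follows from Bernstein's inequality, since $\omega\ge1/(2md)$. The second follows from Chebyshev's. In particular $\|e\|\le\gamma_0/8$.

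Keep a list of vectors $z_a$, initially empty, and let $Z=(I+\sum_az_az_a^*)^{-1}$. One *attempt* runs as follows.

1. Draw $f$ uniformly from $\{\pm\frac12\}^d$, so that $\|f\|\le1$.
2. Repeat $\lceil\log_2(1/a_0)\rceil+1$ times:
   - (a) Release $z=TZf+e$ and set $v=Zz$.
   - (b) If $\|v\|>\gamma_0/4$, append $z$ to the list and end the attempt. Otherwise set $f=4v/\gamma_0$.

Stop when $O(\log\mathrm{poly})$ consecutive attempts append nothing. Let $U$ be the span of the list.

*The list stays short.* Suppose $z$ is appended. As $Z\succeq Z^2$, we have $\langle v,z\rangle\ge\|v\|^2$, so $\langle v,TZf\rangle\ge\gamma_0^2/32$. Cauchy–Schwarz gives $\langle v,Tv\rangle\ge(\gamma_0^2/32)^2/(2B)$. By the Sherman–Morrison formula, $\operatorname{tr}(ZT)$ decreases by
$$\frac{\langle v,Tv\rangle}{1+\langle z,Zz\rangle}=\Omega_B(\gamma_0^4).$$
This trace lies in $[0,2B]$, which bounds the length of the list.

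*The queries are bounded.* Every $z$ has $\|z\|_\infty=O_B(1)$. For any $g$, the vector $Zg-g$ is a combination of the $z_a$ whose coefficients have Euclidean norm at most $\|g\|$. Hence $v$, $f$ and $Zf$ all have poly sup norm. Also, $Z$ can be applied in time $d\cdot\mathrm{poly}$.

*No large direction is missed.* Suppose $ZTZ$ has a unit eigenvector $\phi$ with eigenvalue above $\gamma_0$. By the Paley–Zygmund inequality, the initial $f$ has $|\langle f,\phi\rangle|\ge a_0$ with probability at least $3/16$. By (4), applied to $Z\phi$, each update then at least doubles $|\langle f,\phi\rangle|$. Since $\|f\|\le1$ throughout, the attempt must append a vector.

So with high probability $\|ZTZ\|\le\gamma_0$ at the end. The theorem follows because $Z$ is the identity on $U^\perp$. □

### 4.4 Screening Users

Fix a reference $\nu$. To *blur* a sequence, replace each token independently, with probability $1/2$, by a sample from $\nu$. Blurring turns the taste $\mu$ into $\tilde\mu=(\mu+\nu)/2$, and it leaves $\nu$ unchanged.

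Suppose a user's blurred data triggers an alarm with a small probability $p$. We cannot ask her for $1/p$ histories. The next theorem shows that blurring one history many times works as well.

We use the following theorem of Mossel, Oleszkiewicz and Sen [19]. On any finite probability space, let $Sf=(1-\eta)f+\eta\,\mathbf Ef$. If $r'<r<1$ and $1-\eta\le(1-r)/(1-r')$, then
$$\|S^{\otimes n}f\|_{r'}\ge\|f\|_r\qquad\text{for all }n\text{ and all }f\ge0.\tag{5}$$

THEOREM 3. *Let $\mu$ be any taste, and let $A\subseteq[d]^n$ satisfy $\tilde\mu^n(A)\ge p$. Draw one $y\sim\mu^n$ and blur it $J\ge p^{-8B'}$ times independently. With probability at least $1-p$, some blurred copy lies in $A$.*

PROOF. Let $\Gamma$ be the blurring kernel on one token, and let $\eta=1/(2B')$. Then $\Gamma(i,\cdot)\ge\nu/2\ge\eta\tilde\mu$. So $\Gamma=\eta\tilde\mu+(1-\eta)\Gamma'$ for a Markov kernel $\Gamma'$ that carries $\mu$ to $\tilde\mu$. As operators on functions, $\Gamma=\Gamma'S$, where $S$ is defined on $([d],\tilde\mu)$.

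Let $q(y)$ be the probability that one blurred copy of $y$ lies in $A$, and let $r=\eta/2$. Jensen's inequality and (5) with $r'=-r$ give
$$\mathbf E_{\mu^n}\,q^{-r}\le\mathbf E_{\tilde\mu^n}(S^{\otimes n}\mathbf 1_A)^{-r}\le1/p .$$
Also $(1-q)^J\le\min(1,1/(Jq))\le(Jq)^{-r}$. All copies therefore miss $A$ with probability at most $J^{-r}/p\le p$. □

### 4.5 Cleaning the Covariance of Blocks

Fix a reference $\nu$ and a length $s\le m$. Norms of functions are now taken under powers of $\nu$. Call a taste *near* $\nu$ if
$$s\,h^2(\mu,\nu)\le450B\log K.$$

Write $\mu/\nu=1+u$. Then $\nu(u)=0$ and $|u|\le B'$, and $\nu(u^2)\le4B'h^2(\mu,\nu)$ by (2). Each of $\nu((1+u)^4)$, $\nu((1+u/2)^4)$ and $1+16\nu(u^2)$ is at most $1+11B'^2\nu(u^2)$.

Put $L_j=\mu^j/\nu^j$ and $\tilde L_j=\tilde\mu^j/\nu^j$. It follows that there is an $R=K^{O_B(1)}$ such that, for all near tastes and all $j\le s$,
$$\|L_j\|_4^4\le R,\qquad\|\tilde L_j\|_4^4\le R,\qquad(1+16\nu(u^2))^s\le R.\tag{6}$$

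THEOREM 4. *For every $\zeta=1/\mathrm{poly}$ there is a $\gamma_0=1/\mathrm{poly}$, independent of $\nu$ and $s$, with the following property. Given $U$ from Theorem 2, poly many measurements produce a map $\Psi_\nu:[d]^s\to\mathbb R^{\mathrm{poly}}$, bounded by poly and computable in poly time. With high probability, for every measurable set $C$ of near tastes there is a vector $c$ with*
$$\|c\|\le R\,\pi(C),\qquad\big\|P_s^C/\nu^s-\langle c,\Psi_\nu\rangle\big\|_2\le\zeta .$$

PROOF. Let $D$ be the least positive integer with $4^{-D}\sqrt R\le\zeta/3$. Choose $\gamma=1/\mathrm{poly}$ with $2^D\sqrt{28m\gamma R}\le\zeta/3$, and set $\gamma_0=\gamma/(6B)$.

*Single tokens.* Let $V$ be the span of the constant function and the functions $z\omega/\nu$ for $z\in U$. Let $b=(1,b'):[d]\to\mathbb R^{k_0}$ list an orthonormal basis of $V$.

If $\phi\perp V$ in $L^2(\nu)$, then $\nu(\phi)=0$, and $\phi\perp U$ in $L^2(\omega)$. Since $\omega\le6B\nu$, Theorem 2 gives
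$$\int\langle\tilde L_1,\phi\rangle^2d\pi\le\gamma\|\phi\|_2^2.\tag{7}$$

*Blocks.* Define, in this order,
$$p=\frac{\gamma^3}{2k_0R},\qquad J=\lceil p^{-8B'}\rceil,\qquad k=\Big\lceil\frac{16RJk_0}{\gamma^2}\Big\rceil,\qquad\tau=\frac{kk_0R}{\gamma^2}.$$
The argument depends on $p$ and $J$ being independent of $k$. Note that $p\tau=k\gamma/2$.

Let $t=\lfloor s/4\rfloor$ and $\psi_0=1$. For $j=1,\dots,t$, build a vector $\psi_j$ of at most $k$ orthonormal functions on $[d]^j$ as follows.

1. Let $x=\psi_{j-1}\otimes b$ and $\bar x=x\,\mathbf 1[\|x\|^2\le\tau]$.
2. Let $A=\{(y,y')\in[d]^{2j}:\langle\bar x(y),\bar x(y')\rangle\ge k\gamma/2\}$. A user *passes* if none of $J$ blurred copies of her first $2j$ tokens lies in $A$.
3. Blur her next two blocks of $j$ tokens to get $y''$ and $y'''$. Measure
$$\mathrm{Cov}=\mathbf E\big[\mathbf 1[\text{pass}]\,\bar x(y'')\bar x(y''')^T\big]$$
to within $\gamma$ in operator norm.
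4. Let $\psi_j$ be the coordinates of $x$ along the top $k$ eigenvectors of the measured matrix. Keep all of them if there are fewer than $k$.

Let $a_\mu=\tilde\mu^j(\bar x)$, and let $w_\mu$ be the probability that a user of taste $\mu$ passes. The blocks are independent given $\mu$, so
$$\mathrm{Cov}=\int w_\mu\,a_\mu a_\mu^T\,d\pi\succeq0.$$

*Every taste contributes little trace.* Suppose $\|a_\mu\|^2>k\gamma$. Under $\tilde\mu^{2j}$, the inner product that defines $A$ has mean $\|a_\mu\|^2$ and never exceeds $\tau$. Hence $\tilde\mu^{2j}(A)\ge k\gamma/(2\tau)=p$. Theorem 3 gives $w_\mu\le p$, and so $w_\mu\|a_\mu\|^2\le p\tau\le k\gamma$.

Thus $\operatorname{tr}\mathrm{Cov}\le k\gamma$, and the $(k+1)$st eigenvalue of Cov is at most $\gamma$. Every unit vector $c$ orthogonal to the retained eigenvectors therefore has $c^T\mathrm{Cov}\,c\le3\gamma$.

*Near tastes pass.* Under $\nu^j$ we have $\mathbf E\,\bar x\bar x^T\preceq I$. So under $\nu^{2j}$ the inner product has second moment at most $kk_0$, and $\nu^{2j}(A)\le4k_0/(k\gamma^2)$.

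By a union bound over the $J$ copies, a sample from $\nu^{2j}$ fails with probability at most $1/(4R)$. Cauchy–Schwarz and (6) then give $w_\mu\ge1/2$ for every near $\mu$.

*Discarded directions are negligible.* The event $\|x\|^2>\tau$ has $\nu^j$-probability at most $\gamma^2/R$. For a near $\mu$ and a unit vector $c$, put $\phi=\langle c,x\rangle$. Hölder's inequality gives
$$|\langle\tilde L_j,\phi\rangle-\langle c,a_\mu\rangle|\le R^{1/4}(\gamma^2/R)^{1/4}=\sqrt\gamma .$$
If $c$ is a discarded direction, then $\int_{\rm near}\langle c,a_\mu\rangle^2d\pi\le6\gamma$. Consequently,
$$\int_{\rm near}\langle\tilde L_j,\phi\rangle^2d\pi\le14\gamma\|\phi\|_2^2\tag{8}$$
for every $\phi$ in the span of $x$ that is orthogonal to the span of $\psi_j$.

*Whole sequences.* Let $\Phi=\psi_t^{\otimes4}\otimes b^{\otimes(s-4t)}$. It lists at most $k^4k_0^3$ orthonormal functions. Let $\tilde f=\int_C\tilde L_s\,d\pi$.

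We can pass from $L^2(\nu^s)$ to the span of $\Phi$ through a decreasing chain of subspaces in at most $2s$ steps. First restrict each token to $V$. Then perform the $t$ truncations within each of the four blocks. Each step removes a subspace of $\mathcal W\otimes L^2(\text{other tokens})$, where the functions in $\mathcal W$ satisfy (7) or (8).

For one such step, factor $\tilde L_s=L'\otimes L''$ accordingly. Let $e$ range over an orthonormal basis for the other tokens. The projection of $\tilde f$ on the removed subspace has squared norm at most
$$\sum_e\ \sup_{\phi\in\mathcal W,\ \|\phi\|_2\le1}\Big(\int_C\langle L',\phi\rangle\langle L'',e\rangle\,d\pi\Big)^2\le14\gamma\int_C\|L''\|_2^2\,d\pi\le14\gamma R.$$
Let $c$ be the coefficient vector of $\tilde f$ along $\Phi$. By Pythagoras, $\|\tilde f-\langle c,\Phi\rangle\|_2^2\le28m\gamma R$. Also $\|c\|\le\|\tilde f\|_2\le R\,\pi(C)$.

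*Undoing the blur.* Split $L^2(\nu)$ into constants and mean-zero functions. Let $\Pi_\ell$ project $L^2(\nu^s)$ on the tensors with exactly $\ell$ mean-zero factors. Put $M=\sum_{\ell\le D}2^\ell\Pi_\ell$, so that $\|M\|\le2^D$.

Since $L_s=(1+u)^{\otimes s}$ and $\tilde L_s=(1+u/2)^{\otimes s}$, (6) gives
$$\|L_s-M\tilde L_s\|_2^2=\sum_{\ell>D}\binom s\ell\nu(u^2)^\ell\le16^{-D}R.$$
So $f=P_s^C/\nu^s$ is within $2\zeta/3$ of $\langle c,M\Phi\rangle$.

We can evaluate $M\Phi(y)$ in poly time. Indeed, $\Phi(y)$ is multilinear in $b(y_1),\dots,b(y_s)$. Running its recursion with $(1,Xb')$ in place of $b$ yields a polynomial in $X$ whose $\ell$th coefficient is $\Pi_\ell\Phi(y)$.

Finally, let $\Psi_\nu=M\Phi\cdot\mathbf 1[\|M\Phi\|^2\le\tau']$. This adds an error of at most $\|f\|_4\,(4^Dk^4k_0^3/\tau')^{1/4}$, which is at most $\zeta/3$ for some $\tau'=\mathrm{poly}$. □

### 4.6 Fitting a Distribution

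Most of $P_s$ may lie far from the span of our features. The next procedure produces one model that accounts for every part of $P_s$ that is close to the span.

THEOREM 5. *Let $\Lambda_0$ be an efficiently samplable distribution with full support on $[d]^s$. Let $\Psi$ be an efficiently computable map of poly dimension with $\|\Psi\|\le H$, where $1\le H\le\mathrm{poly}$. Let $\theta=1/\mathrm{poly}$ be at most $1/100$.*

*With high probability, poly many measurements produce an efficiently computable $g$ with $\theta\le g\le H^2/\theta^2$ and $\Lambda_0(g)\le1$, such that*
$$\sum_y\frac{P'(y)^2}{g(y)\Lambda_0(y)}\le\sum_yP'(y)+16\theta$$
*whenever $0\le P'\le P_s$ and $\|P'/\Lambda_0-\langle c,\Psi\rangle\|_{L^2(\Lambda_0)}\le\theta^{3/2}$ for some $\|c\|\le1$.*

PROOF. Let $W=H^2/\theta^2$ and $\kappa=\theta^3/W^2$. Start from $g=1$ and repeat the following.

1. Measure $F=\mathbf E_{P_s}[\Psi\Psi^T/g^2]$, obtaining $\hat F$ with $\|\hat F-F\|\le\theta^2$.
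2. Let $G=\mathbf E_{\Lambda_0}[\Psi\Psi^T/g]$. By sampling from $\Lambda_0$, find $\hat G$ with $G+\theta I\preceq\hat G\preceq G+2\theta I$.
3. If $\hat F\preceq(1+5\theta)\hat G$, stop.
4. Otherwise choose $c$ with $c^T\hat Gc=1$ and $c^T\hat Fc>1+5\theta$. Put $g'=\theta+(1-\theta)\langle c,\Psi\rangle^2/g$, and replace $g$ by $(1-\kappa)g+\kappa g'$.

*Termination.* In step 4 we have $\|c\|^2\le1/\theta$. So $\theta\le g'\le W$ and $\Lambda_0(g')\le1$, and $g$ keeps these properties. Moreover,
$$P_s(g'/g)\ge(1-\theta)(1+4\theta)\ge1+2\theta .$$
Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The potential $P_s(\log g)$ rises by at least $2\kappa\theta-\kappa^2W^2/\theta^2=\kappa\theta$ in each round. It starts at 0 and never exceeds $\log W$, so there are poly many rounds. We evaluate $g(y)$ by replaying them.

*Accuracy.* Let $\lambda=g\Lambda_0$, a measure of mass at most 1, and take norms under $\lambda$. Given $P'$ and $c$ as in the statement, put
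$$f=P'/\lambda,\qquad\hat f=\langle c,\Psi\rangle/g,\qquad v=\min(f,|\hat f|).$$
Since $g\ge\theta$, we have $\|f-\hat f\|_2\le\theta$. So both $f$ and $|\hat f|$ are within $\theta$ of $v$. By $P'\le P_s$ and the stopping rule,
$$\lambda(v^3)\le\lambda(f\hat f^2)\le c^TFc\le(1+5\theta)\big(\|\hat f\|_2^2+3\theta\big)\le(1+5\theta)\big((\|v\|_2+\theta)^2+3\theta\big).$$
As $\|v\|_2\le\|v\|_3$, this forces $\|v\|_3\le(1+5\theta)(1+6\theta)<1.12$. Substituting back gives $\lambda(v^3)\le\lambda(v^2)+13\theta$.

Now $2v^2\le v+v^3$ yields $\lambda(v^2)\le\lambda(v)+13\theta$. Hence
$$\lambda(f^2)\le\lambda(v^2)+3\theta\le\lambda(f)+16\theta.\qquad\square$$

### 4.7 From Short Histories to Long Ones

PROOF OF THEOREM 1. Let $\rho=\sqrt{(\log K)/m}$. For the analysis, choose a maximal family of $K$-common tastes with disjoint balls, and call them *centers*. There are at most $K$ centers. Let $\mathcal G$ be the set of tastes within Hellinger distance $2\rho$ of a center. It contains the centers' balls and all $K$-common tastes.

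Set $\theta=\alpha/(100K)$, $N=\lceil8K\log(100Km)\rceil$ and $\zeta=(\theta/N)^{3/2}$. Compute $\omega$ and $U$ once, with $\gamma_0$ as in Theorem 4.

We process the lengths $s=1,2,4,\dots$, ending with $m$. At each length we maintain the following invariant.

> We hold $N$ references, and every taste in $\mathcal G$ is near one of them at length $s$.

For $s=1$, take $N$ copies of the normalization of $\omega$.

*From references to a model.* Given references $\nu_1,\dots,\nu_N$, apply Theorem 4 to each. Define
$$\Lambda_0=\frac1N\sum_a\nu_a^s,\qquad\Psi=R\,\Big(\Psi_{\nu_a}\,\frac{\nu_a^s}{\Lambda_0}\Big)_{a\le N}.$$
Partition any measurable $C\subseteq\mathcal G$ according to the first near reference. Since $\nu_a^s/\Lambda_0\le N$, an error of $\zeta$ in $L^2(\nu_a^s)$ becomes at most $\sqrt N\zeta$ in $L^2(\Lambda_0)$ after multiplication by this ratio. So $P_s^C/\Lambda_0$ is within $N^{3/2}\zeta=\theta^{3/2}$ of $\langle c,\Psi\rangle$ for some $\|c\|\le1$.

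Apply Theorem 5, and let $\Lambda_s$ be the normalization of $g\Lambda_0$. Normalizing can only increase it, so
$$\Lambda_s\ge\theta\Lambda_0,\qquad\sum_y\frac{P_s^C(y)^2}{\Lambda_s(y)}\le\pi(C)+\frac\alpha K\quad\text{for all }C\subseteq\mathcal G.\tag{9}$$
Conditioned on a prefix, $\Lambda_0$ is an explicit mixture of products. As $\theta\le g\le\mathrm{poly}$, rejection sampling draws from $\Lambda_s$, given any prefix, in poly expected trials.

*From a model to references.* Suppose we have $\Lambda_t$, and the next length is $s\le2t$. Generate each of $N$ new references independently.

1. Draw $y\sim\Lambda_t$ and a uniform $j\in[t]$. Let $\lambda=\Lambda_t(\cdot\mid y_{<j})$ be the law of the next token.
2. Let $\hat\lambda$ be the empirical distribution of $d\cdot\mathrm{poly}$ samples from $\lambda$. With high probability, $h^2(\hat\lambda,\lambda)\le1/m$.
3. Let $\nu$ be the normalization of $\max(\hat\lambda,\omega/(2B))$.

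The normalizer in step 3 is at most 3, so $\nu$ is a reference.

Fix a center $\mu_0$ with ball $C$, and let $Q=P_t^C/\pi(C)$. By (9), $\sum Q^2/\Lambda_t\le2K$. Draw $\mu$ from $\pi$ conditioned on $C$. The mixture $Q$ minimizes $\mathbf E\,\mathrm{KL}(\mu^t\|\cdot)$, so by (2),
$$\mathbf E\,\mathrm{KL}(\mu^t\|\Lambda_t)=\mathbf E\,\mathrm{KL}(\mu^t\|Q)+\mathrm{KL}(Q\|\Lambda_t)\le\mathbf E\,\mathrm{KL}(\mu^t\|\mu_0^t)+\log2K\le6B\log K.$$

Put $\sigma=\sqrt{(\log K)/t}$, so that $\sigma\ge\rho\ge1/\sqrt m$. Suppose for a moment that $y\sim\mu^t$. The chain rule gives $\mathbf E\,h^2(\mu,\lambda)\le6B\sigma^2$. Hence the event
$$h(\mu_0,\lambda)\le(\sqrt{12B}+1)\sigma$$
has probability at least $1/2$ when $y\sim Q$. By Cauchy–Schwarz, it has probability at least $1/(8K)$ when $y\sim\Lambda_t$.

On this event, step 2 adds at most $\sigma$ to the distance from $\mu_0$. By (3), taking the maximum in step 3 adds at most $1/m$ to the squared distance. Normalizing at most doubles the distance. Every taste within $2\rho$ of $\mu_0$ is therefore within
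$$(2\sqrt{12B}+8)\sigma\le15\sqrt B\,\sigma$$
of $\nu$, and so is near $\nu$ at length $s$. By the choice of $N$, this succeeds for all centers and all lengths with probability at least $99/100$.

The invariant is restored with the same constants, so errors do not accumulate across lengths.

*Conclusion.* Publish $\Lambda=\Lambda_m$. Dividing (9) by $\pi(C)^2$ gives (a).

For (b), let $\nu$ be a final reference that $\mu$ is near. Then $\Lambda\ge(\theta/N)\nu^m$, and (2) gives
$$\mathrm{KL}(\mu^m\|\Lambda)\le\log(N/\theta)+1800BB'\log K.$$

After Section 4.3, the algorithm makes poly many measurements, each to accuracy $1/\mathrm{poly}$. All other work takes $\tilde O(d)\mathrm{poly}$ expected time. This gives the resource bounds. Privacy was shown in Section 3.1. □

## 5. EVALUATION

We evaluate the release analytically. Throughout this section, the user receiving predictions draws her history independently of the training data.

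### 5.1 Arbitrary Rating Matrices

Let each user hold a vector $r$ of ratings in $\{1,\dots,q\}$, one for each item, with $q\ge2$ fixed. The population of vectors is arbitrary. A history reveals the ratings of $m$ items drawn independently from an unknown distribution $\varphi$ shared by all users. Let $\Delta(r,r')=\Pr_{i\sim\varphi}[r_i\ne r'_i]$.

THEOREM 6. *In this model there is an $\epsilon$-differentially private release, using $\tilde O(d)(Km)^{O_q(1)}/\epsilon$ users and time, for which the following holds with probability at least $9/10$. Every user $r$ in the population with*
$$\Pr_{r'}\big[\Delta(r,r')\le(\log K)/m\big]\ge1/K$$
*can compute, from the release and her history, a vector $\hat r$ with $\mathbf E\,\Delta(r,\hat r)=O_q(\log(Km)/m)$.*

PROOF. Replace each observed rating by a uniform one with probability $1/2$. The resulting tastes are
$$\mu_r(i,v)=\varphi(i)\Big(\tfrac12\mathbf 1[v=r_i]+\tfrac1{2q}\Big).$$
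They form a $(q+1)$-bounded population, and $h^2(\mu_r,\mu_{r'})\le\Delta(r,r')$. So the user's taste is $K$-common. Apply Theorem 1 with $\alpha=1$.

The user randomizes her own history in the same way, obtaining $y$. She picks a uniform $j\in[m]$ and, by sampling, computes $\hat\lambda$ within expected squared Hellinger distance $1/m$ of $\Lambda(\cdot\mid y_{<j})$. By part (b) and the chain rule,
$$\mathbf E\,h^2(\mu_r,\hat\lambda)=O_q(\log(Km)/m).$$
She predicts $\hat r_i=\arg\max_v\hat\lambda(i,v)$. An error at item $i$ contributes at least
$$\frac{\varphi(i)}2\Big(\sqrt{\tfrac12+\tfrac1{2q}}-\sqrt{\tfrac1{2q}}\Big)^2\ge\frac{\varphi(i)}{16}$$
to $h^2(\mu_r,\hat\lambda)$. The bound follows. □

### 5.2 Comparison with Every Recommender

Let $\beta$ be the mass of tastes that are not $K$-common. Let $I$ be the mutual information between a taste and its history.

THEOREM 7. *For a $B$-bounded population, on the success event of Theorem 1,*
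$$\mathrm{TV}(P_m,\Lambda)\le2\sqrt{\alpha+\beta}.$$
*Moreover, if $K\ge16$, then $\beta\le\max(K^{-1/2},\,4I/\log K)$.*

PROOF. The first claim is trivial if $\beta>1/2$. Otherwise let $C$ be the set of all $K$-common tastes. Part (a) gives $\chi^2(Q_C\|\Lambda)\le2(\alpha+\beta)$. Hence
$$\mathrm{TV}(P_m,\Lambda)\le\beta+\sqrt{(\alpha+\beta)/2}\le2\sqrt{\alpha+\beta}.$$

For the second claim, suppose $\beta>K^{-1/2}$. Let $I'$ be the mutual information conditioned on the taste being uncommon. The chain rule gives $I\ge\beta I'$.

Draw uncommon tastes $\mu,\mu'$ independently, and draw $y\sim\mu^m$. As in [10], the variational formula for KL divergence and Jensen's inequality give
$$I'\ge\mathbf E\log\frac{\sqrt{\mu^m(y)}}{\mathbf E_{\mu'}\sqrt{\mu'^m(y)}}\ge-\mathbf E_\mu\log\mathbf E_{\mu'}\big(1-h^2(\mu,\mu')/2\big)^m.$$
Split the inner expectation according to whether $\mu'$ lies in the ball of $\mu$. It is at most $1/(K\beta)+K^{-1/2}\le2K^{-1/2}$. Therefore $I'\ge\frac14\log K$. □

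Fix any loss with values in $[0,1]$ for predicting the remaining tokens of a history from a prefix. Every prediction rule has the same risk under $\Lambda$ and $P_m$, up to $\mathrm{TV}(P_m,\Lambda)$. The rule that is optimal for $\Lambda$ is thus within $4\sqrt{\alpha+\beta}$ of the Bayes risk. This bounds the advantage of every other recommender, including those that do not split into two phases.

Samples from $\Lambda$ are also private synthetic histories, on which any fixed rule can be scored.

For example, suppose all but a $\beta_0$ fraction of tastes depend on a latent vector in $[0,1]^\ell$. Suppose the dependence is $L$-Lipschitz from the sup norm to Hellinger distance. Cutting the cube into cells gives
$$\beta\le\beta_0+\lceil L\sqrt m\rceil^\ell/K.$$
The dependence may be nonlinear, and the algorithm knows neither it nor the distribution of the latent vectors.

### 5.3 The Number of Users

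THEOREM 8. *In the model of Section 5.1, let $q=2$ and let $\varphi$ be uniform on $D\ge4m$ items. Consider any algorithm, private or not, with $n\le KD/(4m)$ users. There is a population of $K$ equally likely rating vectors on which its expected error is at least $1/4$.*

PROOF. Choose the $K$ vectors uniformly and independently, and reveal every user's type. A given entry of the new user's vector appears in the training data with probability at most $nm/(KD)\le1/4$. It appears in her own history with probability at most $m/D\le1/4$. Otherwise it is an unbiased coin, independent of everything observed. □

Every user in such a population meets the hypothesis of Theorem 6. So once $m$ exceeds a large constant times $\log K$, that guarantee requires $\Omega(Kd/m)$ users. The linear dependence on the catalog and the polynomial dependence on $K$ are needed even without privacy.

## 6. CONCLUSIONS AND FUTURE WORK

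For bounded-ratio populations, one private release serves every sufficiently large group of similar users, whatever the tastes of the others. When nearly all users belong to such groups, it is nearly as useful as knowing the population exactly. Item counts and covariances account for the whole dependence on the catalog, which gives a precise form to the intuition of [18].

Three limitations remain. The exponent $c_B$ is very large, and we report no experiments. It also grows with $B$, so the theorem is weak when users choose items from nearly disjoint parts of the catalog. Finally, ratings are assumed independent given a fixed taste. Allowing tastes to drift, or to respond to the recommendations, is a natural next problem.
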